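# The Price of Lipschitz Components in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a Lipschitz model class can represent a Lipschitz environment. On the $d$-dimensional Euclidean ball or cube, we show that mixtures of $L$-Lipschitz maps approximate $K$-Lipschitz stochastic dynamics with worst-case Wasserstein error $\Theta(\min\{1,K,dK/L\})$, with absolute constants. Thus there are contracting environments in which every model class with $L\le d$ is, up to a constant factor, no better than a model that ignores the current state. In the Euclidean case we build these environments from locally testable codes. We also determine the error under the stronger $\infty$-Wasserstein assumption, and transfer both results to value prediction.

## 1. Introduction

A stochastic model is often implemented by drawing noise and then applying a deterministic function of the state. Asadi, Misra and Littman (2018) formalized this as a *Lipschitz model class*: a state-independent distribution over deterministic maps with a common Lipschitz constant. They proved that such a class induces dynamics that are Lipschitz in the Wasserstein metric. They then bounded its multi-step error and value error in terms of its one-step accuracy $\Delta$.

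Their bounds treat $\Delta$ and the Lipschitz constant as separate inputs. The two are linked, because constraining the components limits what the model can fit. In this paper we study the converse of their lemma. If the environment is Lipschitz, how steep must the components of a $\Delta$-accurate model be?

We answer this question up to absolute constants, simultaneously in the dimension, the accuracy and the smoothness of the environment. For the upper bound, we split an exact but discontinuous sampler into scales and smooth each scale at a different bandwidth. For the lower bound, we construct an environment with exponentially many well-separated next states, which are permuted as the current state moves around a loop. Each component of a model must then spend a substantial part of the state distribution between valid outcomes. In Euclidean distance, our construction uses the locally testable codes of Dinur et al. (2022).

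## 2. Background

Fix $p\in\{2,\infty\}$. Let $\|\cdot\|$ be the $\ell_p$ norm on $\mathbb R^d$, and let the state space $\mathcal S$ be its closed unit ball. Let $\Pi:\mathbb R^d\to\mathcal S$ be radial projection for $p=2$ and coordinatewise clipping for $p=\infty$. In both cases $\Pi$ is 1-Lipschitz and fixes $\mathcal S$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

We suppress the action. The distribution over components may depend on the action, so actions can be treated one at a time.

### 2.1. Wasserstein Metrics

The distance $W(\mu,\nu)$ is the minimum of $\mathbb E\|Y-Y'\|$ over couplings of $\mu$ and $\nu$. By duality, it is also the largest difference between the means of a 1-Lipschitz function. The distance $W_\infty\ge W$ uses the essential supremum of $\|Y-Y'\|$ in place of its mean.

For a transition function $T$, we write $K_T$ and $K_T^\infty$ for the Lipschitz constants of $s\mapsto T(\cdot\mid s)$ in $W$ and $W_\infty$.

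### 2.2. Locally Testable Codes

We use the following result of Dinur et al. (2022). Good locally testable codes were obtained independently by Panteleev and Kalachev (2022).

**Fact 1.** *There are constants $\rho,\delta,\kappa\in(0,1]$ and $q\in\mathbb N$ such that, for every integer $N\ge1$, there is a linear code $C\subseteq\mathbb F_2^n$ with $\rho N\le n\le N$ and the following properties.*

1. *Its dimension is at least $\rho n$, and its nonzero words have weight at least $\delta n$.*
2. *It is defined by parity checks on nonempty sets $I_1,\dots,I_m$ of size at most $q$, and each coordinate lies in at most $q$ of these sets.*
3. *A word at Hamming distance $j$ from $C$ violates at least $\kappa j$ checks.*

To read this form from their construction, note that their tester checks the bits around a uniformly random vertex of a bounded-degree square complex. Each bit meets at most four vertices, and each vertex test can be replaced by a basis of its parity checks. The lengths are comparable to $|\mathrm{PSL}_2(\mathbb F_\ell)|$ for primes $\ell$ in a fixed arithmetic progression, so consecutive lengths have bounded ratio. For bounded $N$, take $C=\mathbb F_2$ with no checks.

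## 3. Accuracy of a Lipschitz Model Class

**Definition 1.** An *$L$-Lipschitz model class* is a probability distribution $g$ on the $L$-Lipschitz maps $f:\mathcal S\to\mathcal S$. It induces the transition function $\widehat T(\cdot\mid s)=\mathrm{Law}(f(s))$. The best accuracy available for $T$ is
$$\Delta(T,L):=\inf_g\ \sup_s\ W\big(\widehat T(\cdot\mid s),T(\cdot\mid s)\big).$$

The $L$-Lipschitz maps form a compact set in the uniform norm, so restricting to finite mixtures does not change this infimum.

Lemma 1 of Asadi et al. (2018) shows that $K_{\widehat T}\le L$. Applying the same component at two states gives the stronger inequality $K^\infty_{\widehat T}\le L$. There are therefore two natural hypotheses for a converse. Theorems 1 and 2 below settle both: for all $K,L>0$,
$$\sup_{K_T\le K}\Delta(T,L)\ \asymp\ \min\Big\{1,\ K,\ \frac{dK}{L}\Big\}\qquad(d\ge1),\tag{1}$$
$$\sup_{K^\infty_T\le K}\Delta(T,L)\ \asymp\ \min\{1,K\}\,\min\Big\{1,\frac{dK}{L}\Big\}\qquad(d\ge2).\tag{2}$$

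A model with constant components already achieves error $\min\{1,K\}$. By (1), any accuracy $\Delta$ below a small fixed fraction of this requires components with Lipschitz constant of order $dK/\Delta$ in the worst case, and that order always suffices.

## 4. On the Sources of Model Error

Two examples show why smooth dynamics may need steep components.

First, let the next state be $-1$ or $1$, with probabilities that vary with the current state. Some components must switch from one outcome to the other. While switching, they predict states that never occur. We quantify this in the appendix.

**Claim 1.** *For $d=1$ and every $K>0$, there is a $T$ with $K_T\le K$ and $\Delta(T,L)\ge\frac18\min\{1,K,K/L\}$ for all $L>0$.*

A bound on $K_T^\infty$ excludes this example. On an interval it excludes all error once $L\ge K_T^\infty$, because the quantiles of $T(\cdot\mid s)$ are then $L$-Lipschitz in $s$.

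In the plane, consider the classical two-valued square root (see De Lellis and Spadaro, 2011), which sends $re^{i\theta}$ to $\pm re^{i\theta/2}$ with equal probability. Here $K_T^\infty$ is finite. However, one turn around the origin exchanges the two outcomes, so every continuous component must leave them somewhere.

On the cube, $n$ copies of this example will give an error proportional to $n$. In the Euclidean ball, the copies must be shrunk by $\sqrt n$ to fit, and switching one sign becomes cheap. We will keep the outcomes far apart by allowing only sign changes that belong to a code. Local testability will keep the resulting dynamics Lipschitz.

## 5. Approximating Lipschitz Dynamics

We begin with an exact sampler whose large jumps are rare.

**Definition 2.** An *$(a,b)$-sampler* for $T$ consists of a random vector $H_0$ and jointly measurable random functions $H_k:\mathcal S\to\mathbb R^d$, $k\ge1$, such that for all $s,s'$,
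$$\|H_k(s)\|\le a2^{-k},\qquad \Pr\big(H_k(s)\ne H_k(s')\big)\le b2^k\|s-s'\|,$$
and $F(s):=H_0+\sum_{k\ge1}H_k(s)$ has law $T(\cdot\mid s)$.

Put $\omega:=\pi\sqrt d$. All lemmas are proved in the appendix.

**Lemma 1.** *For every $r>0$ there is a continuous probability density $\varphi_r$, supported in $r\mathcal S$, such that*
$$\int|\varphi_r(x-v)-\varphi_r(x)|\,dx\le\omega\|v\|/r\qquad\text{for all }v\in\mathbb R^d.$$

**Lemma 2.** *If $K_T\le K$, then $T$ has a $(3,16\omega K)$-sampler. If $K^\infty_T\le K$, then $T$ has a $(3K,2\omega)$-sampler.*

A small jump can be smoothed over a short distance without creating a large slope. This suggests using a different bandwidth for each $H_k$.

**Theorem 1.** *The upper bounds in (1) and (2) hold.*

*Proof.* Take an $(a,b)$-sampler. Let $\beta:=\sum_{k\ge1}2^{-k/2}=1+\sqrt2$ and $\sigma_k:=2^{-k/2}a\omega\beta/L$. Define the random map
$$f(s):=\Pi\Big(H_0+\sum_{k\ge1}\int H_k(\Pi x)\,\varphi_{\sigma_k}(x-s)\,dx\Big).$$
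By Lemma 1, every realization of $f$ has Lipschitz constant at most
$$\sum_{k\ge1}a2^{-k}\,\omega/\sigma_k=L.$$
In the $k$th integral, $\|\Pi x-s\|\le\sigma_k$. Since $F(s)\in\mathcal S$ almost surely,
$$\mathbb E\|f(s)-F(s)\|\le\sum_{k\ge1}(2a2^{-k})(b2^k\sigma_k)=\frac{2\beta^2a^2b\,\omega}{L}.$$
The left side bounds the Wasserstein error at $s$. Lemma 2 therefore gives $\Delta(T,L)\lesssim dK/L$ when $K_T\le K$, and $\Delta(T,L)\lesssim dK^2/L$ when $K_T^\infty\le K$.

The zero map has error at most $1$. A random constant map with value drawn from $T(\cdot\mid0)$ has error at most $K$. This proves the upper bound in (1). Since $K_T\le K_T^\infty$, all four estimates apply in (2), whose right side equals $\min\{1,K,dK/L,dK^2/L\}$. ∎

Representing Markov chains by random maps is a classical problem. Kifer (1986) gives measurable representations. Blumenthal and Corson (1970), Quas (1991) and Jost, Kell and Rodrigues (2015) obtain continuous or smooth ones under assumptions on supports or densities. Theorem 1 makes no such assumptions.

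The closest quantitative work is that of Li and Anantharam (2019), building on Kleinberg and Tardos (2002) and Charikar (2002). For the cost $\|y-y'\|_2^t$ with $0<t<1$, they couple all distributions on $\mathbb R^d$ within a factor $O(d^{t/2}/(1-t))$ of pairwise optimality. They also show that no finite factor is possible for $t=1$ and $d\ge2$. Their guarantee concerns expected distances and does not make the individual maps continuous. Smoothing their coupling at a single bandwidth yields error $O\big((dK/L)\log(L/dK)\big)$ for $L\gg dK$. Lemma 2 follows their hierarchical approach, and the varying bandwidths remove the logarithm.

## 6. Understanding the Dependence on Dimension

The factor $d$ in Theorem 1 is a product of two factors $\sqrt d$, one from sampling and one from smoothing. We now show that a single environment can force the full product.

For $2n\le d$, identify $\mathbb C^n$ with the first $2n$ coordinates of $\mathbb R^d$, and consider the torus
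$$Z:=\{z(\theta)=n^{-1/p}(e^{i\theta_1},\dots,e^{i\theta_n})\},$$
where $n^{-1/\infty}=1$. Note that $\|z(\theta)-z(\theta')\|\le\max_j|\theta_j-\theta_j'|$.

A subgroup $\Gamma\le\{\pm1\}^n$ acts isometrically on $\mathbb R^d$ by changing the signs of these complex coordinates. The space of orbits $\mathbb R^d/\Gamma$ has the metric
$$D(\Gamma y,\Gamma y'):=\min_{\xi\in\Gamma}\|y-\xi y'\|.$$

**Lemma 3.** *There are absolute constants $A\ge1$ and $\tau\in(0,1)$ such that, for each $d\ge2$, one can choose $n$, $\Gamma$ and maps $\Phi:Z\to\mathbb R^d$ and $\Psi:\mathbb R^d\to\mathbb R^d/\Gamma$ as follows.*

1. *We have $\log|\Gamma|\ge\tau d$. For $z\in Z$ and $\xi\in\Gamma\setminus\{1\}$, both $\|z\|$ and $\|\xi z-z\|$ are at least $\tau$.*
2. *The map $\Phi$ is $\Gamma$-invariant, $A$-Lipschitz and bounded in norm by $A$.*
3. *The map $\Psi$ is $A$-Lipschitz, its orbits have norm at most $2$, and $\Psi(\Phi(z))=\Gamma z$.*

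Intuitively, $\Phi$ stores an orbit in a state, and $\Psi$ recovers the orbit stably. The next lemma says that a Lipschitz map cannot reliably select one point of that orbit.

**Lemma 4.** *In the setting of Lemma 3, let $u:Z\to\mathbb R^d$ be $\Gamma$-invariant and $\Lambda$-Lipschitz, and put $e(z):=\mathrm{dist}(u(z),\Gamma z)$. For uniform $z\in Z$,*
$$\Pr(e<\tau/2)\le M\Pr(\tau/4<e<\tau/2),\qquad M:=1+\frac{4\pi(\Lambda+1)}{\tau^2d}.$$

**Theorem 2.** *The lower bounds in (1) and (2) hold. In each case, for given $d$ and $K$, one transition function works for all $L$.*

*Proof.* By Claim 1 we may assume $d\ge2$. Fix $\lambda\in(0,1]$, $\eta\in(0,1/2]$ and $\alpha\in(0,1/A]$. From a state $s$, let $T$ move to $0$ with probability $1-\lambda$. Otherwise, let it move to $\eta\xi y$, where $y\in\Psi(s/\alpha)$ and $\xi$ is uniform in $\Gamma$. This law is supported in $\mathcal S$ and does not depend on the representative $y$.

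For two states, choose nearest representatives and use the same coin and the same $\xi$. This coupling shows that
$$K_T\le\lambda\eta A/\alpha,\qquad K_T^\infty\le\eta A/\alpha.\tag{3}$$

Let $g$ be an $L$-Lipschitz model class with error at most $\Delta$ at every state. For each component $f$, define
$$u_f(z):=f(\alpha\Phi(z))/\eta.$$
This map is $\Gamma$-invariant and $\Lambda$-Lipschitz with $\Lambda=L\alpha A/\eta$. For each $z$, the law of $u_f(z)$ is within Wasserstein distance $\Delta/\eta$ of
$$\mu_z:=(1-\lambda)\delta_0+\lambda\,\mathrm{Unif}(\Gamma z).$$
Write $e=\mathrm{dist}(u_f(z),\Gamma z)$, with $f\sim g$ and $z$ uniform and independent. We apply duality to two 1-Lipschitz functions.

The function $\mathrm{dist}(\cdot,\Gamma z\cup\{0\})$ has mean zero under $\mu_z$. If $\tau/4<e<\tau/2$, then $\|u_f(z)\|\ge\tau/2$, so this function is at least $\tau/4$ at $u_f(z)$. Hence
$$\Pr(\tau/4<e<\tau/2)\le\frac{4\Delta}{\eta\tau}.$$
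The function $(\tau/2-\mathrm{dist}(\cdot,\Gamma z))_+$ has mean $\lambda\tau/2$ under $\mu_z$. Applying Lemma 4 to each component gives
$$\frac{\lambda\tau}2\le\frac\Delta\eta+\frac\tau2\Pr(e<\tau/2)\le(1+2M)\frac\Delta\eta.$$
Since $M\lesssim1+\Lambda/d$, we conclude that
$$\Delta(T,L)\gtrsim\lambda\eta\,\min\Big\{1,\frac{d\eta}{\alpha L}\Big\}.\tag{4}$$

Set $\alpha=1/(A\max\{1,K\})$. For (1), take $\lambda=\min\{1,K\}$ and $\eta=1/(2A^2)$. For (2), take $\lambda=1$ and $\eta=\min\{1,K\}/(2A^2)$. In each case (3) bounds the relevant Lipschitz constant by $K/2$, and (4) is the required estimate. ∎

The proof uses only the error averaged over the states $\alpha\Phi(z)$. The lower bounds therefore also hold for the expected Wasserstein loss under one fixed state distribution.

Khot and Naor (2006) used quotients of the hypercube by codes to prove non-embeddability results. Gopalan, Vadhan and Zhou (2014) showed that local testability is equivalent to low-distortion embeddability of $\mathbb F_2^n/C$ in $\ell_1$, and our map $\Phi$ is a continuous Euclidean version of their embedding. The additional steps here are to extend its inverse to the whole space without dimensional loss, and to turn the size of the orbits into model error.

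## 7. Value Error with Constrained Models

We next show that this model error is visible in value functions. For a reward $R$ and a discount $\gamma\in(0,1)$, let $V_T=\sum_{k\ge0}\gamma^kT^kR$, where $Th(s)=\int h\,dT(\cdot\mid s)$. Consider a model that must serve all Lipschitz rewards, and define
$$\mathcal V(T,L):=\inf_g\ \sup_{R\ \text{1-Lipschitz}}\ \sup_s\,|V_T(s)-V_{\widehat T}(s)|.$$

**Theorem 3.** *If $K_T\le K<1/\gamma$, then*
$$\frac\gamma4\,\Delta(T,L)\le\mathcal V(T,L)\le\frac{\gamma\,\Delta(T,L)}{(1-\gamma)(1-\gamma K)}.$$

*Proof.* The right inequality is Theorem 2 of Asadi et al. (2018), after taking the infimum over model classes.

For the left inequality, take a 1-Lipschitz $h$ and use the potential-based reward $R=h-\gamma Th$ (cf. Ng et al., 1999). This reward is 2-Lipschitz, and $V_T=h$. The Bellman equation for $\widehat T$ gives
$$(I-\gamma\widehat T)(V_{\widehat T}-V_T)=\gamma(\widehat T-T)h.$$
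Hence $\gamma\sup_s|(\widehat T-T)h|\le2\sup_s|V_{\widehat T}-V_T|$. Replace $R$ by $R/2$, take the supremum over $h$, and then take the infimum over $g$. ∎

For fixed $\gamma$, and with $\gamma K$ bounded away from $1$, the right sides of (1) and (2) are therefore also the worst-case value errors. For example, every dimension has an environment with $K_T\le1/2$ in which each model class with $L\le d$ makes a value error $\gtrsim\gamma$ on some 1-Lipschitz reward.

## 8. Conclusion

We determined the worst-case approximation error caused by bounding the Lipschitz constant of a model's components. This error is present with unlimited data and any number of components. It quantifies one side of the trade-off that Asadi et al. (2018) observed experimentally, where intermediate Lipschitz constants performed best. Our results cover two of the three norms they consider for neural networks. We leave open the sharp dependence on dimension for the third, $\ell_1$.

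## Appendix

### Proof of Claim 1

From $s\in[-1,1]$, move to $1$ with probability $\min\{1,K(s+1)/2\}$, and to $-1$ otherwise. Then $K_T\le K$. Put $\lambda=\min\{1,K\}$ and $s_1=-1+2\lambda/K$. The probability of moving to $1$ is $0$ at $s=-1$ and $\lambda$ at $s=s_1$.

Suppose that an $L$-Lipschitz model class has error $\Delta\le\lambda/8$. Testing against $y+1$ and $(y-1/2)_+$ gives
$$\Pr\big(f(-1)>-1/2\big)\le2\Delta,\qquad\Pr\big(f(s_1)>1/2\big)\ge\lambda-2\Delta.$$
So with probability at least $\lambda/2$, the component $f$ crosses $[-1/2,1/2]$ on $[-1,s_1]$. When it does, $|f|\le1/2$ on a set of length at least $1/L$. Since $\mathbb E(1-|f(s)|)\le\Delta$ for each $s$,
$$\frac{2\lambda}{K}\,\Delta\ge\mathbb E\int_{-1}^{s_1}(1-|f(s)|)\,ds\ge\frac{\lambda}{4L}.$$
Thus $\Delta\ge K/(8L)$. ∎

### Proof of Lemma 1

We use the density of Kindler et al. (2008). Put $h=rd^{-1/p}$ and
$$\varphi_r(x)=\prod_{j=1}^d\frac1h\cos^2\frac{\pi x_j}{2h}\quad\text{on }[-h,h]^d\subseteq r\mathcal S,$$
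with $\varphi_r=0$ elsewhere. This density is continuously differentiable. Under it, the scores $\partial_j\log\varphi_r$ are independent, with mean zero and variance $\pi^2/h^2$. By Cauchy–Schwarz,
$$\int|\partial_v\varphi_r|\le\frac\pi h\|v\|_2\le\frac{\omega}{r}\|v\|.$$
Integrating along the segment from $0$ to $v$ completes the proof. ∎

### Proof of Lemma 2

**Random labels.** Independently for each $k\ge1$, draw i.i.d. uniform points $(x_{k,i},u_{k,i})_{i\ge1}$ in $[-2,2]^d\times[0,\max\varphi_{2^{-k}}]$. For $y\in\mathcal S$, let $i_k(y)$ be the first $i$ such that
$$u_{k,i}<\varphi_{2^{-k}}(x_{k,i}-y).$$
Almost surely the points are dense, so $i_k$ is defined on all of $\mathcal S$. This is the rounding scheme of Kleinberg and Tardos (2002).

The labels of $y$ and $y'$ differ exactly when the first point under either translated graph is not under both. By Lemma 1, this has probability at most $\omega2^k\|y-y'\|$. Hence the word $\ell_k(y):=(i_1(y),\dots,i_k(y))$ satisfies
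$$\Pr\big(\ell_k(y)\ne\ell_k(y')\big)\le2\omega2^k\|y-y'\|.\tag{5}$$

Words form a tree rooted at the empty word $\ell_0(y)=\varnothing$. Give $w=(i_1,\dots,i_k)$ the center $c(w)=\Pi x_{k,i_k}$, and put $c(\varnothing)=0$. Then
$$\|c(\ell_k(y))-y\|\le2^{-k},\qquad\|c(\ell_k(y))-c(\ell_{k-1}(y))\|\le3\cdot2^{-k}.\tag{6}$$

**The case $K_T\le K$.** We use exponential races (see Angel and Spinka, 2019; Li and Anantharam, 2019). Given independent standard exponentials $E_v$ and a countable probability vector $P$, the index minimizing $E_v/P_v$ has law $P$. For $P_v,Q_v>0$, the races for $P$ and $Q$ both select $v$ with probability
$$\frac1{\sum_j\max\{P_j/P_v,\ Q_j/Q_v\}}\ge\frac{\min\{P_v,Q_v\}}{\sum_j\max\{P_j,Q_j\}}.$$
Summing over $v$ shows that they disagree with probability at most $\sum_v|P_v-Q_v|$.

Condition on the labels, and attach an independent exponential to every word. For $\mu=T(\cdot\mid s)$, write $\mu[w]=\mu\{y:\ell_{|w|}(y)=w\}$. Descend from the root, choosing a child $v$ of the current word $w$ by the race with probabilities $\mu[v]/\mu[w]$. The word $w_k(s)$ reached at depth $k$ has the law of $\ell_k(Y)$ for $Y\sim\mu$. Set
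$$H_0=0,\qquad H_k(s)=c(w_k(s))-c(w_{k-1}(s)).$$
For each $s$, on the null event that a race has no unique winner, set all $H_k(s)=0$. By (6), $\|H_k(s)\|\le3\cdot2^{-k}$ and the sum has law $\mu$.

Let $\nu=T(\cdot\mid s')$, and let $(Y,Y')$ be an optimal coupling of $\mu$ and $\nu$, independent of the labels. Given the labels, the two descents first disagree at depth $j$ with probability at most
$$\begin{aligned}
&\sum_{|w|=j-1}\min\{\mu[w],\nu[w]\}\sum_{v\text{ child of }w}\Big|\frac{\mu[v]}{\mu[w]}-\frac{\nu[v]}{\nu[w]}\Big|\\
&\qquad\le\sum_{|v|=j}|\mu[v]-\nu[v]|+\sum_{|w|=j-1}|\mu[w]-\nu[w]|\\
&\qquad\le4\Pr\big(\ell_j(Y)\ne\ell_j(Y')\mid\text{labels}\big),
\end{aligned}$$
where terms with $\min\{\mu[w],\nu[w]\}=0$ are omitted from the first line. Averaging with (5) and summing over $j\le k$ gives
$$\Pr\big(H_k(s)\ne H_k(s')\big)\le16\omega2^kW(\mu,\nu)\le16\omega K2^k\|s-s'\|.$$

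**The case $K_T^\infty\le K$.** Condition on the labels. By gluing optimal $W_\infty$ couplings along the edges of the countable tree, construct variables $Y_w\sim T(\cdot\mid c(w))$ such that
$$\|Y_v-Y_w\|\le K\|c(v)-c(w)\|\quad\text{for each child $v$ of $w$}.$$
The couplings can be chosen measurably in the centers, because the admissible couplings form nonempty compact sets with closed graph. Set
$$H_0=Y_\varnothing,\qquad H_k(s)=Y_{\ell_k(s)}-Y_{\ell_{k-1}(s)}.$$
Equation (6) gives $a=3K$, and (5) gives $b=2\omega$. The $k$th partial sum has conditional law $T(\cdot\mid c(\ell_k(s)))$, which is within $K2^{-k}$ of $T(\cdot\mid s)$. The limit therefore has the required law. ∎

### Proof of Lemma 3

We first take $p=2$.

**The group.** If $d\ge2+2q$, apply Fact 1 with $N=\lfloor d/(2+2q)\rfloor$. Otherwise take $C=\mathbb F_2$ with no checks. Since $m\le qn$, in both cases $2(n+m)\le d$ and $n\gtrsim d$. Let
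$$\Gamma=\{((-1)^{c_1},\dots,(-1)^{c_n}):c\in C\}.$$
Then $\log|\Gamma|\gtrsim d$. For $z\in Z$ and $\xi\ne1$ in $\Gamma$, we have $\|z\|=1$ and $\|\xi z-z\|\ge2\sqrt\delta$.

**Storing an orbit.** Write $z=\zeta/\sqrt n$ with $|\zeta_i|=1$, and define
$$\Phi_0(z)=\frac1{\sqrt n}\Big((\zeta_i^2)_{i\le n},\ \Big(\prod_{i\in I_j}\zeta_i\Big)_{j\le m}\Big)\in\mathbb C^{n+m}\subseteq\mathbb R^d.$$
This map is $\Gamma$-invariant and has norm at most $\sqrt{1+q}$. We have $|\zeta_i^2-\zeta_i'^2|\le2|\zeta_i-\zeta_i'|$ and
$$\Big|\prod_{i\in I_j}\zeta_i-\prod_{i\in I_j}\zeta_i'\Big|^2\le q\sum_{i\in I_j}|\zeta_i-\zeta_i'|^2.$$
Each coordinate lies in at most $q$ checks, so $\Phi_0$ is $B$-Lipschitz with $B=\sqrt{4+q^2}$. We claim that, conversely,
$$D(\Gamma z,\Gamma z')\le B'\|\Phi_0(z)-\Phi_0(z')\|,\qquad B':=1+(1+B)/\sqrt\kappa.\tag{7}$$

Both sides are unchanged when $\zeta$ and $\zeta'$ are multiplied coordinatewise by $\overline{\zeta'}$. We may therefore assume $\zeta'=(1,\dots,1)$. Put $t=\|\Phi_0(z)-\Phi_0(z')\|$.

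Let $\varepsilon_i\in\{\pm1\}$ be nearest to $\zeta_i$, and let $z^*=\varepsilon/\sqrt n$. Since $|\zeta_i+\varepsilon_i|\ge1$, we have $|\zeta_i-\varepsilon_i|\le|\zeta_i^2-1|$. Thus $\|z-z^*\|\le t$, and so $\|\Phi_0(z^*)-\Phi_0(z')\|\le(1+B)t$. Viewing $\varepsilon$ as a binary word, local testability gives
$$\|\Phi_0(z^*)-\Phi_0(z')\|^2=\frac4n\,\#\{\text{violated checks}\}\ge\frac{4\kappa}{n}\,\mathrm{dist}_{\rm Ham}(\varepsilon,C)=\kappa\,D(\Gamma z^*,\Gamma z')^2.$$
The triangle inequality now yields (7).

Set $\Phi=B'\Phi_0$ and $X=\Phi(Z)$. By (7), the formula $\psi(\Phi(z))=\Gamma z$ defines a 1-Lipschitz map $\psi:X\to\mathbb R^d/\Gamma$.

**Extension to a neighborhood.** We use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

Let $r=\sqrt\delta/28$, so that distinct points of an orbit in $Z$ are at least $56r$ apart. Let $U=\{x:\mathrm{dist}(x,X)\le r\}$. By Zorn's lemma, $\psi$ has a maximal 2-Lipschitz extension to a set $E$ with $X\subseteq E\subseteq U$. Suppose that $x\in U\setminus E$, and choose $x_0=\Phi(z_0)$ within distance $r$ of $x$.

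Let $E_x=\{x'\in E:\|x'-x\|\le6r\}$, which contains $x_0$. Each $x'\in E_x$ has a representative $y(x')\in\psi(x')$ within $14r$ of $z_0$. For $x',x''\in E_x$ and $\xi\ne1$,
$$\|y(x')-\xi y(x'')\|\ge56r-28r\ge\|y(x')-y(x'')\|.$$
So the chosen representatives realize the quotient distances, and $y:E_x\to\mathbb R^d$ is 2-Lipschitz. Extend $y$ to $x$ by Kirszbraun's theorem, and put $\psi(x)=\Gamma y(x)$. This respects the Lipschitz constraints from $E_x$.

For $x'\in E\setminus E_x$, choose $x_0'\in X$ within $r$ of $x'$. Passing through $\psi(x_0)$ and $\psi(x_0')$, and using that $\psi$ is 1-Lipschitz on $X$, gives
$$D(\psi(x),\psi(x'))\le2r+(\|x-x'\|+2r)+2r\le2\|x-x'\|.$$
This contradicts maximality. Hence $E=U$, and every orbit in $\psi(U)$ has norm at most $1+2r\le2$.

**Extension to the whole space.** Let $\chi(x)=(1-\mathrm{dist}(x,X)/r)_+$. Define $\Psi=\chi\psi$ on $U$ and $\Psi=\{0\}$ elsewhere. Scaling an orbit is well defined because $\Gamma$ acts linearly. For $x,x'\in U$,
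$$D(\Psi(x),\Psi(x'))\le D(\psi(x),\psi(x'))+2|\chi(x)-\chi(x')|\le(2+2/r)\|x-x'\|.$$
If $x\in U$ and $x'\notin U$, the distance is at most $2\chi(x)\le2\|x-x'\|/r$. All constants are absolute, so this proves the lemma for $p=2$.

**The cube.** For $p=\infty$, take $n=\lfloor d/2\rfloor$ and $\Gamma=\{\pm1\}^n$. Apply the maps just constructed for $d=2$ separately to each complex coordinate. If $d$ is odd, set the last output coordinate to zero.

The quotient distance is the maximum of the coordinatewise quotient distances, so the Lipschitz constants increase by a factor of at most $\sqrt2$, and the upper bounds on norms are preserved. Moreover, $\|z\|\ge1/\sqrt2$, $\|\xi z-z\|\ge\sqrt2$ for $\xi\neq1$, and $\log|\Gamma|\ge(d/3)\log2$. Choosing $A$ large enough and $\tau$ small enough covers both norms. ∎

### Proof of Lemma 4

Put $t(z)=\|u(z)-z\|$. By invariance of $u$, we have $e(z)=\min_{\xi\in\Gamma}t(\xi z)$. Points of an orbit are $\tau$-separated, so at most one $\xi$ satisfies $t(\xi z)<\tau/2$. Since $\Gamma$ preserves the uniform measure,
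$$\Pr(e\in J)=|\Gamma|\Pr(t\in J)\quad\text{for every interval }J\subseteq[0,\tau/2).\tag{8}$$
In particular, $\Pr(t<\tau/2)\le1/|\Gamma|$.

Define $h(\theta)=\min\{1,(2-4t(z(\theta))/\tau)_+\}$. This function is $4(\Lambda+1)/\tau$-Lipschitz in the maximum norm on the angles. Its gradient vanishes almost everywhere on the sets $\{h=0\}$ and $\{h=1\}$. Therefore, almost everywhere,
$$\sum_j|\partial_jh|\le\frac{4(\Lambda+1)}\tau\,\mathbf 1\{\tau/4<t<\tau/2\}.\tag{9}$$

Write $\mathrm{Ent}(h)=\mathbb E[h\log(h/\mathbb Eh)]$, with $\mathrm{Ent}(0)=0$. A nonnegative Lipschitz function $v$ on one circle satisfies
$$\mathrm{Ent}(v)\le\mathbb Ev\cdot\log\frac{\max v}{\mathbb Ev}\le\max v-\mathbb Ev\le\frac12\int_0^{2\pi}|v'|=\pi\,\mathbb E|v'|.$$
Under a product measure, entropy is at most the sum of the expected one-coordinate entropies (Ledoux, 2001, Chapter 5). Hence
$$\mathrm{Ent}(h)\le\pi\,\mathbb E\sum_j|\partial_jh|.$$
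On the other hand, $h$ vanishes outside a set of measure at most $1/|\Gamma|$. Jensen's inequality gives
$$\mathrm{Ent}(h)\ge\mathbb Eh\cdot\log|\Gamma|\ge\tau d\,\Pr(t\le\tau/4).$$
Combining these two bounds with (9),
$$\Pr(t\le\tau/4)\le\frac{4\pi(\Lambda+1)}{\tau^2d}\,\Pr(\tau/4<t<\tau/2).$$
Add $\Pr(\tau/4<t<\tau/2)$ to both sides, multiply by $|\Gamma|$, and apply (8). ∎
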